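\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Order}{\mathrm{O}}
\newcommand{\Pro}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Disc}{\mathrm{Disc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\Dir}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\title{Nearly Tight Bounds on Discrepancy and Randomness\\ for Fair Diffusion Algorithms Running in Spectral Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shiraga (2018) gave a stateless randomized diffusion algorithm that balances indivisible tokens on a $d$-regular graph with $N$ vertices to discrepancy $\Order(\sqrt{d\log N})$, within the spectral time bound of continuous diffusion and without negative loads. We determine, up to logarithmic factors, how far this can be improved by \emph{fair} algorithms, which send the same expected number of tokens to every neighbor.

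Suppose that a fair algorithm matches Shiraga's success probability and, up to a constant factor, his time bound, both on an expander and on two copies of it joined by two edges. If $d\geq C\log^3N$, we show that its discrepancy is $\Omega(\sqrt{d/\log N})$. The algorithm may depend on the load in any way. It may even have unbounded memory and attach messages to tokens, provided that its guarantee holds from every initial state.

Next, we show that $b$ random bits per vertex and step suffice for discrepancy $\Order(\sqrt{d\log N}+2^{-b}d\log N)$ in spectral time, while no fair stateless algorithm with $b$ bits goes below $2^{-b}d-1$. Such algorithms therefore attain Shiraga's bound with $\frac12\log_2d\pm\Order(\log\log N)$ bits and no fewer.

Finally, on irregular graphs, a stateless algorithm in which a vertex knows only its own load and degree has worst-case discrepancy $\Omega(d_{\max}/\log d_{\max})$ if it converges in logarithmic time on the four-vertex star. This bound does not assume fairness.
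\end{abstract}

\section{Introduction}
Indivisible tokens are placed on the $N$ vertices of a connected simple graph $G=(V,E)$. In each synchronous step every vertex passes some of its tokens to its neighbors. Let $X^{(t)}_v$ be the load of $v$ after $t$ steps. The aim is to make the \emph{discrepancy}
\[
\Disc(X^{(t)})=\max_{u,v\in V}\bigl|X^{(t)}_u-X^{(t)}_v\bigr|
\]
small. Following Shiraga~\cite{S18}, a diffusion algorithm is called \emph{natural} if a vertex decides from its current load alone and never sends more than it holds. We study the limits of such algorithms.

For a $d$-regular graph, $P$ denotes the matrix of the lazy random walk: $P_{v,v}=1/2$, and $P_{u,v}=1/(2d)$ for $\{u,v\}\in E$. Its spectral gap is $\gamma=1-\lambda_2$. With $K=\max\{1,\Disc(X^{(0)})\}$, we call $\log(4KN)/\gamma$ the \emph{spectral time}. After this many steps, continuous diffusion has discrepancy at most $1$. Logarithms are natural unless a base is shown.

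\subsection{Previous works}
\noindent\textbf{Upper bounds: }
Rabani, Sinclair and Wanka~\cite{RSW98} proved that arbitrary rounding of the continuous flows gives discrepancy $\Order(d\log N/\gamma)$. Berenbrink et al.~\cite{BKKMU15} reached $\Order(d)$ with a deterministic natural algorithm. Distributing the excess tokens at random was analyzed in~\cite{BCFFS15} and by Sauerwald and Sun~\cite{SS12}, whose bound $\Order(d^2\sqrt{\log N})$ does not involve $\gamma$. Sauerwald and Sun also obtained $\Order(\sqrt{d\log N})$ by independent rounding on the edges, which can create negative loads. Shiraga~\cite{S18} achieved this order with a natural algorithm. At each step from the spectral time on, its discrepancy is at most $18\sqrt{d\log N}$ with probability at least $1-2/N$.

\noindent\textbf{Lower bounds: }
Deterministic stateless algorithms have worst-case discrepancy $\Omega(d)$~\cite{BKKMU15}. For randomized algorithms, the published lower bounds that we know concern specific rounding schemes. An example is the $\Omega(\log N)$ deviation of randomized rounding on the hypercube~\cite{FGS12}. Shiraga pointed out the absence of a lower bound for randomized natural algorithms as a class.

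\noindent\textbf{On arbitrary graphs: }
Using the Metropolis chain, Shiraga obtained $\Order(\sqrt{d_{\max}\log N})$ on every connected graph. A vertex does not need the maximum degree $d_{\max}$ for this, but it does need the degrees of its neighbors.

\subsection{Related works}
\noindent\textbf{Matching algorithms: }
When matched vertices compare and average their loads, constant discrepancy is possible within the spectral bound of that model. This was shown for regular graphs in~\cite{SS12}, and with the constant $3$ for all graphs in~\cite{BEF25}. These algorithms exchange information over an edge even when no token crosses it.

\noindent\textbf{Other processes: }
Okechukwu~\cite{O26} proves lower bounds for local monotone rules in graphical balanced allocation, where new tokens keep arriving. The number of random bits needed for rumor spreading was studied by Guo and Sun~\cite{GS13}.

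\subsection{This work}
\noindent\textbf{Motivation: }
The $\sqrt d$ in Shiraga's bound is the size of a sum of $d$ independent rounding errors. A general algorithm, however, need not round any continuous process. It could keep nearly still when the loads are balanced, and use the low-order digits of the loads to signal when they are not. A lower bound has to exclude such behavior. A second question is how much randomness it takes to get from $d$ down to $\sqrt d$, since in~\cite{S18} a vertex makes up to $d$ independent random choices per step.

\noindent\textbf{Results: }
We answer both questions, up to logarithmic factors, for algorithms that treat their neighbors equally in expectation and run in spectral time. We also show that a fast stateless algorithm on irregular graphs needs more information than its own degree in order to reach $\Order(\sqrt{d_{\max}\log N})$.

\subsubsection{Lower bound on regular graphs}
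The lower bound holds in a model larger than that of natural algorithms. Each vertex $v$ lists its neighbors as $v_0,\ldots,v_{d-1}$ in some fixed order.

\noindent\textbf{Definition of token protocols: }
A \emph{token protocol} has a countable set of states. Each state has a load in $\mathbb{Z}_{\geq0}$, and every load occurs. A \emph{configuration} assigns a state to each vertex. In one step, every vertex independently makes a draw from a discrete distribution that depends only on its state. The draw specifies nonnegative integers $F_0,\ldots,F_{d-1}$, with sum at most the load, and a message for each $i$ with $F_i>0$. The vertex sends $F_i$ tokens and the corresponding message to $v_i$. Its next state is a function of its state, its draw, and what it receives from each neighbor. The new load is the number of tokens kept plus the number received.

Thus memory and messages are unrestricted, but an edge that carries no token carries no message. Natural algorithms are the protocols in which the state is the load.

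\begin{definition}[Fairness]
A token protocol is \emph{fair} if for each state $\sigma$ there is a number $f(\sigma)$ such that $\E[F_i]=f(\sigma)/d$ for all $i$.
\end{definition}

Nothing is assumed about $f$, or about the correlations among the $F_i$. Shiraga's algorithm, the algorithm of~\cite{BCFFS15}, the stateless $\Order(d)$ algorithm of~\cite{BKKMU15} and independent random walks are all fair. The rotor-router, which is only cumulatively fair, is not. If a natural algorithm keeps its guarantee when the neighbor lists are shuffled at random before every step, then including the shuffle in the algorithm makes it fair.

\begin{definition}[Balancing guarantee]
A token protocol is \emph{$(s,D)$-balancing} on a graph with $N$ vertices and gap $\gamma$ if, for every initial configuration and every integer $T\geq s\log(4KN)/\gamma$,
\[
\Pro\bigl[\Disc(X^{(T)})\leq D\bigr]\geq1-\frac2N .
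\]
\end{definition}

For $s=1$ this is the form of Shiraga's guarantee. For a protocol with memory it requires self-stabilization, because the initial states are arbitrary.

\noindent\textbf{Definition of the double graph: }
Fix any edge $\{p,q\}$ of $G$, and take a second copy of $G$ on $V'=\{v':v\in V\}$. Replace the edges $\{p,q\}$ and $\{p',q'\}$ by the \emph{links} $\{p,q'\}$ and $\{p',q\}$, keeping their positions in the neighbor lists. The resulting $d$-regular graph on $2N$ vertices is $\hG$.

\begin{theorem}[Lower bound on regular graphs]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $G$ be a connected $d$-regular graph with any neighbor lists, let $s\geq1$, and assume $\gamma d\geq Cs^2\log^3N$. If a fair token protocol is $(s,D)$-balancing on both $G$ and $\hG$, then
\[
D\ \geq\ \frac cs\sqrt{\frac{\gamma d}{\log N}} .
\]
\end{theorem}

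For constant $s$ and $\gamma$ this is within a factor $\Order(\log N)$ of Shiraga's bound. The protocol may be designed with full knowledge of $G$. What matters is that the same protocol runs on $G$ and $\hG$, as it does whenever the rule depends only on $d$. The theorem does not cover unfair protocols, or protocols that are told the gap or the exact size of the network.

\subsubsection{The number of random bits}
The following algorithm applies Madow's systematic sampling~\cite{M49} to a coarsened version of the continuous flow.

\noindent\textbf{Definition of {\sc Sys}$(m)$: }
Let $m$ be a positive integer. A vertex with load $x$ puts $z=\lfloor mx/(2d)\rfloor$, draws one number $r$ uniformly from $\{0,\ldots,m-1\}$, and sends
\[
F_i=\left\lfloor\frac{(i+1)z+r}{m}\right\rfloor-\left\lfloor\frac{iz+r}{m}\right\rfloor
\]
tokens to $v_i$. For $m=2^b$ it uses $b$ random bits per step.

\begin{theorem}[Discrepancy with limited randomness]\label{thm:bits}
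Let $G$ be a connected $d$-regular graph with $N\geq3$ and any neighbor lists.
\begin{enumerate}
\item[(a)] {\sc Sys}$(m)$ is a fair natural algorithm, and it is $(1,D)$-balancing on $G$ with
\[
D=16\sqrt{d\log N}+\frac{40\,d\log N}{m}+1 .
\]
\item[(b)] If a fair natural algorithm has at most $m$ possible draws at each load and is $(s,D)$-balancing on $G$ for some $s$, then $D\geq d/m-1$.
\end{enumerate}
\end{theorem}

So a fair natural algorithm can reach $\Order(\sqrt{d\log N})$ with $\lceil\frac12\log_2(d\log N)\rceil$ bits per vertex and step, and it needs at least $\frac12\log_2(d/\log N)-\Order(1)$. Bits are counted in the worst case. The two theorems together describe the whole range between deterministic and fully randomized algorithms; see Table~\ref{table:1}.

\begin{corollary}[Trade-off]\label{cor:trade}
Let $D^*$ be the least $D$ such that some fair natural algorithm using $b$ random bits per vertex and step is $(1,D)$-balancing on all connected $d$-regular graphs with at most $N$ vertices. For large $d$ and $N\geq2d+2$,
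\[
\Omega\left(\sqrt{\frac d{\log d}}+\frac d{2^b}\right)\ \leq\ D^*\ \leq\ \Order\left(\sqrt{d\log N}+\frac{d\log N}{2^b}\right).
\]
\end{corollary}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
Algorithm or class & Discrepancy & Ref.\\ \hline
Deterministic natural & $\Theta(d)$ & \cite{BKKMU15}\\
Shiraga's algorithm & $\Order(\sqrt{d\log N})$ & \cite{S18}\\ \hline
Fair token protocols, spectral time & $\Omega(\sqrt{d/\log N})$ & Theorem~\ref{thm:lower}\\
{\sc Sys}$(2^b)$ & $\Order(\sqrt{d\log N}+2^{-b}d\log N)$ & Theorem~\ref{thm:bits}(a)\\
Fair natural, $b$ bits & at least $2^{-b}d-1$ & Theorem~\ref{thm:bits}(b)\\ \hline
\end{tabular}
\caption{Worst-case discrepancy on $d$-regular graphs. The third row refers to an expander with $d\geq C\log^3N$ and its double graph.}
\label{table:1}
\end{table}

\subsubsection{Result on arbitrary graphs}
Call a natural algorithm for arbitrary graphs \emph{degree-only} if the distribution of a vertex's draw depends only on its own load and its own degree. Fairness is not required.

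\begin{theorem}[Lower bound without the degrees of the neighbors]\label{thm:star}
Suppose that a degree-only algorithm has the following property for some constants $s\geq1$ and $K_0$. If $K\geq K_0$ tokens are placed on one leaf of the star $K_{1,3}$ and none elsewhere, then the discrepancy after $\lceil s\log K\rceil$ steps is less than $K$ with probability at least $1/2$.

Let $d$ be sufficiently large, and start on the star $K_{1,d}$ with $A=\lfloor d/(32s\log d)\rfloor$ tokens on every vertex. Then for every $t\geq0$,
\[
\max_{T\in\{t,t+1\}}\Pro\bigl[\Disc(X^{(T)})>A/2\bigr]\ \geq\ \frac13 .
\]
\end{theorem}

On the same star, Shiraga's Metropolis algorithm has discrepancy $\Order(\sqrt{d\log d})$.

\subsubsection{Idea of the proof and technical contribution}
As in Angluin's covering argument~\cite{A80}, the two halves of $\hG$ behave like isolated copies of $G$ until a token crosses a link. Many tokens do cross, so the argument has to be restarted many times. We make this possible by choosing the initial load $A$ somewhat below $d/\tau$, where $\tau$ is the balancing time on $G$. A crossing may provoke an arbitrary reaction for $\tau$ steps. In an amortized sense, fairness and nonnegativity limit that reaction to $\Order(A\tau/d)$ further crossings, which is less than one.

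The transport between the halves must therefore be driven by traffic that persists after $G$ has been balanced. This traffic reaches a vertex as a sum of independent variables, and an anti-concentration inequality turns it into discrepancy. The precise statement is as follows.

\begin{theorem}[Discrepancy forced by transport]\label{thm:main}
Let $G$ be a connected $d$-regular graph, and let $A,L,\tau$ be positive integers with
\begin{equation}\label{eq:param}
\tau\geq\max\left\{L,\frac{\log N}{\gamma}\right\}
\qquad\text{and}\qquad
2^{30}L\log N\leq A\leq\frac d{16\tau}.
\end{equation}
Suppose that a fair token protocol satisfies the following.
\begin{enumerate}
\item[(i)] On $G$, from every configuration with at most $AN$ tokens and for every $t\geq\tau$, we have $\Pro[\Disc(X^{(t)})\leq D]\geq1-2/N$.
\item[(ii)] On $\hG$, from some configuration with load $A$ at each vertex of $V$ and load $0$ on $V'$, we have $\Pro[\Disc(X^{(T)})\leq A/2]\geq1/2$ for $T=LdN$.
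\end{enumerate}
Then $D\geq\frac1{3200}\sqrt{(A/L)\log N}$.
\end{theorem}

For constant $L$, independent random walks attain this bound up to a constant factor (Section~\ref{sec:final}).

The upper bound rests on the fact that the rounding errors made at one vertex need not be independent at all. We follow the martingale and Dirichlet form approach of~\cite{SS12,S18}. Arbitrary correlation costs a factor $d$ in the variance. We recover this factor by treating separately the walks that have not yet moved, because one move spreads a walk over $d$ vertices.

\begin{theorem}[Correlated rounding]\label{thm:round}
Suppose that a fair natural algorithm satisfies, for every load $x$ and every possible draw,
\[
\Bigl|F_i-\frac{f(x)}d\Bigr|\leq1\ \text{ for all } i,\qquad
\Bigl|\sum_iF_i-f(x)\Bigr|\leq1,\qquad
\Bigl|f(x)-\frac x2\Bigr|\leq B .
\]
Then on every connected $d$-regular graph, for all $X^{(0)}$ and $T$,
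\[
\Pro\Bigl[\|X^{(T)}-P^TX^{(0)}\|_\infty\leq8\sqrt{d\log N}+20B\log N\Bigr]\geq1-\frac2N .
\]
\end{theorem}

\section{Continuous diffusion and the double graph}\label{sec:cont}
Vectors are columns, $\one$ is the all-ones vector, and $\delta_w$ is the unit vector at $w$. The matrix $P$ is symmetric with eigenvalues in $[0,1]$. Hence
\begin{equation}\label{eq:mix}
P^t_{u,v}\leq\frac1N+e^{-\gamma t}
\qquad\text{and}\qquad
\Disc(P^tx)\leq2\sqrt N\,e^{-\gamma t}\,\Disc(x).
\end{equation}
The Dirichlet form is
\[
\Dir(g)=\langle g,(I-P)g\rangle=\frac1{2d}\sum_{\{u,v\}\in E}(g_u-g_v)^2 .
\]
Since $\sum_{j\geq0}(1-\lambda)\lambda^{2j}\leq1$ for $\lambda\in[0,1]$, the spectral decomposition gives
\begin{equation}\label{eq:energy}
\sum_{j\geq0}\Dir(P^jg)\leq\|g\|_2^2 .
\end{equation}

Let $\hP$ be the lazy walk matrix of $\hG$. We bound its gap using the usual decomposition of a $2$-lift~\cite{BL06}.

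\begin{lemma}[Gap of the double graph]\label{lem:gap}
If $\gamma d\geq2$, then the spectral gap of $\hP$ is at least $1/(dN)$.
\end{lemma}
\begin{proof}
The functions with $g_{v'}=g_v$ and those with $g_{v'}=-g_v$ form complementary invariant subspaces of $\hP$. On the first, $\hP$ acts as $P$, and $\gamma\geq1/(dN)$. Identify a function in the second with its restriction $g$ to $V$. Its Rayleigh quotient for $I-\hP$ is $Q/(2d\|g\|_2^2)$, where
\[
Q=\sum_{\{u,v\}\in E\setminus\{\{p,q\}\}}(g_u-g_v)^2+(g_p+g_q)^2=2d\,\Dir(g)+4g_pg_q .
\]
Write $g=a\one+h$ with $h\perp\one$. Then $\Dir(g)\geq\gamma\|h\|_2^2$, and
\[
4g_pg_q=2a^2+2(a+h_p+h_q)^2-2(h_p^2+h_q^2)\geq2a^2-2\|h\|_2^2 .
\]
Thus $Q\geq2a^2+2\|h\|_2^2\geq2\|g\|_2^2/N$.
\end{proof}

The next sum controls the effect of coarsening the flow. It also governs the analysis in~\cite{BKKMU15}. We use the estimate only as a tool and prove it in Appendix~\ref{sec:time}.

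\begin{lemma}[Variation in time]\label{lem:time}
On every connected regular graph and for every $w\in V$,
$\sum_{t\geq0}\|(I-P)P^t\delta_w\|_1\leq10\log N$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}
\subsection{Key properties of fair protocols}
Write $S^{(t)}$ for the configuration at time $t$, and $f(S)$ for the vector with entries $f(S_v)$. The \emph{activity} of a configuration is
\[
\alpha(S)=\frac1N\sum_vf(S_v).
\]
On $\hG$ the sum runs over all $2N$ vertices, and we still divide by $N$. A vertex sends at most its load, so $0\leq\alpha(S)\leq A$ whenever there are at most $AN$ tokens. The following three facts are immediate from the model.

\begin{observation}[Expected flow]\label{obs:flow}
Given $S^{(t)}$, a vertex $v$ sends $f(S^{(t)}_v)/d$ tokens to each neighbor in expectation. Hence on $G$,
\[
\E[X^{(t+1)}\mid S^{(t)}]=X^{(t)}-2(I-P)f(S^{(t)}),
\]
and the same holds on $\hG$ with $\hP$ in place of $P$.
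\end{observation}

\begin{observation}[Independence of the inflows]\label{obs:indep}
Given $S^{(t)}$, the number of tokens that a vertex keeps and the $d$ numbers of tokens that it receives are mutually independent.
\end{observation}

\begin{observation}[Coupling with two copies]\label{obs:couple}
The process on $\hG$ started from $S$ can be coupled with two processes on $G$, started from the restrictions of $S$ to $V$ and to $V'$, so that the configurations agree as long as no token has crossed a link.
\end{observation}

For the last observation, use the same draws while the configurations agree. If these draws send no token over a link, then they send none over $\{p,q\}$ in either copy. Every vertex then receives the same input in both systems.

\subsection{Framework of the proof}
Let $\beta$ be the supremum of $\E[\alpha(S^{(t)})]$ for the process on $G$, taken over all $t\geq\tau$ and all initial configurations with at most $AN$ tokens. The theorem follows from two lemmas.

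\begin{lemma}[Persistent activity]\label{lem:activity}
Conditions \eqref{eq:param} and (ii) imply $\beta>A/(512L)$.
\end{lemma}

\begin{lemma}[Anti-concentration of the inflow]\label{lem:anti}
Let $Z_1,\ldots,Z_d$ be independent, with values in $\{0,1,\ldots,M\}$ and $\E[Z_j]\leq1/2$. Let $k$ be a positive integer and $\varepsilon\leq11^{-k}/8$. If $\sum_jZ_j$ lies in a fixed interval of length $W>0$ with probability at least $1-\varepsilon$, then
\[
\sum_j\E[Z_j]\ \leq\ \frac{18W^2}k+8W+8\varepsilon M .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\mu=A/(1024L)$. From \eqref{eq:param} and $d<N$ we get
\begin{equation}\label{eq:sizes}
\mu\geq2^{20}\log N,\qquad LA\leq N/16,\qquad L^2\leq L\tau\leq2^{-30}N .
\end{equation}
In particular $N\geq2^{30}$. Condition (i) remains true when $D$ is increased, so it suffices to derive a contradiction for
\[
D=\frac1{100}\sqrt{\mu\log N}=\frac1{3200}\sqrt{(A/L)\log N}.
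\]
For this value, $D\leq\mu/100\leq A$.

By Lemma~\ref{lem:activity}, there are an initial configuration on $G$ with average load $a\leq A$ and a time $t\geq\tau$ such that $\E[\alpha(S^{(t)})]>2\mu$. Since $\alpha\leq A$, it follows that $\Pro[\alpha(S^{(t)})\geq\mu]\geq\mu/A$. By (i) and \eqref{eq:sizes},
\[
\Pro\bigl[\alpha(S^{(t)})\geq\mu\text{ and }\Disc(X^{(t)})\leq D\bigr]\ \geq\ \frac1{1024L}-\frac2N\ \geq\ \frac1{2048L}.
\]
Now apply (i) at time $t+1$. By averaging, there is a configuration $S$ with average load $a$, activity at least $\mu$ and discrepancy at most $D$, from which one step leads to discrepancy greater than $D$ with probability at most
\[
\varepsilon:=\frac{4096L}N\ \leq\ \frac1{8\sqrt N}.
\]

Consider this step. The expected inflow, averaged over all vertices, equals $\alpha(S)$. Choose a vertex $w$ whose expected inflow is at least $\mu$, and let $Z_1,\ldots,Z_d$ be the amounts it receives. All loads in $S$ are at most $a+D\leq2A$. Hence $Z_j\leq2A$, and fairness gives $\E[Z_j]\leq2A/d\leq1/2$.

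With probability at least $1-\varepsilon$, the new load of $w$ lies in $[a-D,a+D]$. By Observation~\ref{obs:indep} we can fix the number of tokens that $w$ keeps, and obtain a fixed interval of length $2D$ that contains $\sum_jZ_j$ with probability at least $1-\varepsilon$.

Let $k=\lfloor\frac15\log N\rfloor$. Then $k\geq\frac18\log N$ and $11^k\leq\sqrt N$, so Lemma~\ref{lem:anti} applies with $W=2D$ and $M=2A$. It gives
\[
\mu\ \leq\ \frac{72D^2}k+16D+16\varepsilon A\ \leq\ 0.06\mu+0.16\mu+2^{12}\ <\ \mu,
\]
a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:activity}}
Run the process of (ii) for $T=LdN$ steps. Let $\Phi$ be the expected number of times that a token crosses a link, in either direction. If $\Disc(X^{(T)})\leq A/2$, then the average loads of the two halves differ by at most $A/2$, so $V'$ holds at least $AN/4$ tokens. Therefore
\begin{equation}\label{eq:need}
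\Phi\geq AN/8 .
\end{equation}
For $v\in V$ define
\[
\psi_v=\sum_{t=0}^{T-1}\E\bigl[f(S^{(t)}_v)+f(S^{(t)}_{v'})\bigr],
\qquad
\bar\psi=\frac1N\sum_{v\in V}\psi_v=\sum_{t=0}^{T-1}\E[\alpha(S^{(t)})].
\]
We first show that a fair protocol cannot concentrate its traffic at the links.

\begin{lemma}[Crossings are bounded by activity]\label{lem:harnack}
$d\,\Phi\leq4\bar\psi+\tau A$.
\end{lemma}
\begin{proof}
By fairness, $d\,\Phi=\psi_p+\psi_q$. Let $y_v=\E[X^{(T)}_v+X^{(T)}_{v'}]$. The neighbors of $v$ and $v'$ in $\hG$, taken together, are the vertices $u$ and $u'$ with $\{u,v\}\in E$, each occurring once. Summing Observation~\ref{obs:flow} over time and over the pair $v,v'$ therefore gives
\[
y=A\one-2(I-P)\psi .
\]
Loads are nonnegative, so $\psi\leq P\psi+\frac A2\one$ entrywise. Iterating this inequality gives $\psi\leq P^\tau\psi+\frac{\tau A}2\one$. By \eqref{eq:param} and \eqref{eq:mix}, every entry of $P^\tau$ is at most $2/N$. As $\psi\geq0$, we obtain $\psi_v\leq2\bar\psi+\tau A/2$ for all $v$.
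\end{proof}

\begin{lemma}[Activity is bounded by crossings]\label{lem:restart}
For every positive integer $\ell$,
\[
\bar\psi\leq(\tau A+2\ell\beta)\left(\frac T\ell+1+\Phi\right).
\]
\end{lemma}
\begin{proof}
Call a time $r\in\{0,\ldots,T-1\}$ a \emph{restart} if $\ell$ divides $r$, or if a token crosses a link in the step from $r-1$ to $r$. The expected number of restarts is at most $T/\ell+1+\Phi$. The restarts divide $\{0,\ldots,T-1\}$ into \emph{phases}, each beginning with a restart and containing at most $\ell$ times.

Whether $r$ is a restart is determined by the history up to time $r$. Condition on such a history, and consider the sum of $\alpha(S^{(t)})$ over the phase of $r$. The times $t<r+\tau$ contribute at most $\tau A$.

For the later times, apply Observation~\ref{obs:couple} from time $r$. It gives two processes $Y,Y'$ on $G$, each with at most $AN$ tokens. If $t$ belongs to the phase, no token has crossed between times $r$ and $t$. Hence, for every $t\geq r$,
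\[
\alpha(S^{(t)})\,\one\{t\text{ is in the phase of }r\}\ \leq\ \alpha(Y^{(t-r)})+\alpha(Y'^{(t-r)}).
\]
For $t\geq r+\tau$, the right side has conditional expectation at most $2\beta$. Only times $t<r+\ell$ can belong to the phase, so its conditional expected contribution is at most $\tau A+2\ell\beta$. Summing over $r$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:activity}]
Suppose that $\beta\leq A/(512L)$, and take $\ell=256L\tau$. Then $2\ell\beta\leq\tau A$ and $T/\ell=dN/(256\tau)$. Lemmas~\ref{lem:harnack} and~\ref{lem:restart}, with $\tau A\leq d/16$, give
\[
\Phi\ \leq\ \frac{8\tau A}d\left(\frac{dN}{256\tau}+1+\Phi\right)+\frac{\tau A}d
\ \leq\ \frac{AN}{32}+\frac\Phi2+\frac9{16}.
\]
Thus $\Phi\leq AN/16+9/8$. Since $AN>18$, this contradicts \eqref{eq:need}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:anti}}
We symmetrize and then split the sum into blocks, as in Montgomery-Smith's lower bound for Rademacher sums~\cite{MS90}. Let $\chi_1,\chi_2,\ldots$ be independent uniform signs.

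\begin{lemma}[Tail of a signed sum of integers]\label{lem:signs}
Let $W>0$ and let $k$ be a positive integer. If nonnegative integers $R_1,\ldots,R_d$ satisfy $\sum_jR_j\geq2W+9W^2/k$, then
\[
\Pro\Bigl[\Bigl|\sum_j\chi_jR_j\Bigr|>W\Bigr]\geq(3/32)^k .
\]
\end{lemma}
\begin{proof}
By symmetry it suffices to show that the signed sum exceeds $W$ with probability at least $\frac12(3/32)^k$. Adding zeros, we may assume $d\geq k$.

Suppose first that the $k$ largest $R_j$ sum to more than $W$. With probability at least $2^{-k}/2$, they all have positive signs and the other terms have a nonnegative sum. This is enough.

Otherwise, each of the other $R_j$ is at most $W/k$, and their sum is at least $k(g+W/k)$, where $g=9W^2/k^2$. We can then greedily form $k$ disjoint blocks, each with sum between $g$ and $g+W/k$. Let $U$ be the signed sum over one block. The $R_j$ are integers, so $\E[U^2]\geq g$. Also $\E[U^4]\leq3\E[U^2]^2$. The Paley--Zygmund inequality (Appendix~\ref{sec:ineq}) and symmetry give $\Pro[U\geq\sqrt g/2]\geq3/32$.

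With probability at least $\frac12(3/32)^k$, this happens in every block and the terms outside the blocks have a nonnegative sum. The total is then at least $k\sqrt g/2=3W/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Let $(Z'_j)$ be an independent copy of $(Z_j)$, and put $R_j=|Z_j-Z'_j|$. With signs independent of the $R_j$, the sum $Z^*=\sum_j\chi_jR_j$ has the law of $\sum_j(Z_j-Z'_j)$. Hence
\begin{equation}\label{eq:sym}
\Pro[|Z^*|>W]\leq2\varepsilon .
\end{equation}
Since $\Pro[Z_j=0]\geq1/2$, we have $\E[R_j]\geq2\Pro[Z_j=0]\,\E[Z_j]\geq\E[Z_j]$.

If $R_j>W$ for some $j$, then whatever the other signs are, one of the two values of $\chi_j$ makes $|Z^*|>W$. Thus $\Pro[\max_jR_j>W]\leq4\varepsilon\leq1/2$. By independence,
\[
\sum_j\Pro[R_j>W]\leq-\log(1-4\varepsilon)\leq8\varepsilon .
\]
So $R=\sum_jR_j\one\{R_j\leq W\}$ has mean $\nu\geq\sum_j\E[Z_j]-8\varepsilon M$, and its variance is at most $W\nu$.

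If the lemma fails, then $\nu>18W^2/k+8W$. Chebyshev's inequality gives $\Pro[R\geq\nu/2]\geq1-4W/\nu\geq1/2$. On this event Lemma~\ref{lem:signs} applies, so $\Pro[|Z^*|>W]\geq\frac12(3/32)^k>2\varepsilon$. This contradicts \eqref{eq:sym}.
\end{proof}

\section{Proof of Theorem~\ref{thm:round}}
Fix $w\in V$ and let $h_j=P^j\delta_w$. We first bound the influence on $w$ of all rounding errors made by one vertex in one step.

\begin{lemma}[Influence of one vertex]\label{lem:influence}
There are numbers $c_{j,v}$ with $\sum_{j\geq0}\sum_{v\in V}c_{j,v}^2\leq16d$ such that
\[
\Bigl|\sum_{i=0}^{d-1}\epsilon_i\bigl(h_j(v_i)-h_j(v)\bigr)\Bigr|\leq c_{j,v}
\]
whenever $\max_i|\epsilon_i|\leq1$ and $|\sum_i\epsilon_i|\leq1$.
\end{lemma}
\begin{proof}
Let $u=P\delta_w-\frac12\delta_w$. This vector has $d$ nonzero entries, each equal to $1/(2d)$, so $\|u\|_2=1/(2\sqrt d)$. By induction on $j$,
\[
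h_j=2^{-j}\delta_w+g_j,\qquad\text{where}\quad g_j=\sum_{k=0}^{j-1}2^{-k}P^{j-1-k}u .
\]
The term $2^{-j}\delta_w$ contributes at most $2^{-j}$ in absolute value if $v=w$, by the bound on $\sum_i\epsilon_i$. The same holds if $v$ is adjacent to $w$, by the bound on a single $\epsilon_i$. For other $v$ it contributes nothing. Applying the Cauchy--Schwarz inequality to the term $g_j$, we may take
\[
c_{j,v}=2^{-j}\one\{v=w\text{ or }\{v,w\}\in E\}+\Bigl(d\sum_i\bigl(g_j(v_i)-g_j(v)\bigr)^2\Bigr)^{1/2}.
\]
As an array indexed by $(j,v)$, the first summand has Euclidean norm $\sqrt{4(d+1)/3}\leq2\sqrt d$. The second has norm $2d\bigl(\sum_j\Dir(g_j)\bigr)^{1/2}$. By the triangle inequality and \eqref{eq:energy},
\[
\Bigl(\sum_j\Dir(g_j)\Bigr)^{1/2}\leq\sum_{k\geq0}2^{-k}\Bigl(\sum_{j>k}\Dir(P^{j-1-k}u)\Bigr)^{1/2}\leq2\|u\|_2=\frac1{\sqrt d}.
\]
So the array $(c_{j,v})$ has norm at most $4\sqrt d$.
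\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $\epsilon^{(t)}_{v,i}$ be the number of tokens sent from $v$ to $v_i$ at time $t$, minus $f(X^{(t)}_v)/d$. Let $e^{(t)}=X^{(t)}/2-f(X^{(t)})$, so that $\|e^{(t)}\|_\infty\leq B$. Then
\[
X^{(t+1)}=PX^{(t)}+2(I-P)e^{(t)}+\sum_v\sum_i\epsilon^{(t)}_{v,i}(\delta_{v_i}-\delta_v).
\]
Iterating and using the symmetry of $P$, we obtain
\begin{align*}
X^{(T)}_w-(P^TX^{(0)})_w
={}&2\sum_{t=0}^{T-1}\bigl\langle(I-P)h_{T-1-t},e^{(t)}\bigr\rangle\\
&+\sum_{t=0}^{T-1}\sum_v\Bigl[\sum_i\epsilon^{(t)}_{v,i}\bigl(h_{T-1-t}(v_i)-h_{T-1-t}(v)\bigr)\Bigr].
\end{align*}
By Lemma~\ref{lem:time}, the first term is at most $20B\log N$ in absolute value.

Reveal the draws in order of time, and vertex by vertex within a step. The bracketed expressions are then martingale differences. By Lemma~\ref{lem:influence} they are bounded by the deterministic numbers $c_{T-1-t,v}$. The Azuma--Hoeffding inequality shows that their sum exceeds $8\sqrt{d\log N}$ in absolute value with probability at most $2\exp(-64d\log N/(32d))=2/N^2$. A union bound over $w$ completes the proof.
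\end{proof}

\section{Bounds on the discrepancy}\label{sec:final}
It remains to deduce the results stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $C=2^{40}$ and $c=2^{-17}$, with no attempt at optimization. Set
\[
L=\lceil3s\log N\rceil,\qquad\tau=\lceil L/\gamma\rceil,\qquad A=\lfloor d/(16\tau)\rfloor .
\]
Then $L\leq4s\log N$ and $\tau\leq2L/\gamma$. The assumption on $\gamma d$ gives $d/(16\tau)\geq1$, and therefore
\begin{equation}\label{eq:AL}
\frac AL\ \geq\ \frac d{32\tau L}\ \geq\ \frac{\gamma d}{1024s^2\log^2N}\ \geq\ 2^{30}\log N .
\end{equation}
So \eqref{eq:param} holds.

A configuration on $G$ with at most $AN$ tokens has $4KN\leq4AN^2\leq N^3$. Thus $\tau\geq s\log(4KN)/\gamma$, and the guarantee on $G$ gives (i). For the initial configuration in (ii), Lemma~\ref{lem:gap} shows that $s$ times the spectral time on $\hG$ is at most $s\,dN\log(8AN)\leq LdN$. If $D\leq A/2$, the guarantee on $\hG$ gives (ii), and Theorem~\ref{thm:main} yields
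\[
D\geq\frac1{3200}\sqrt{(A/L)\log N}.
\]
If $D>A/2$, the same inequality holds because $A\geq\log N$. Now apply \eqref{eq:AL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
(a) For an integer $n$ and uniform $r\in\{0,\ldots,m-1\}$, we have $\E\lfloor(n+r)/m\rfloor=n/m$. Hence $\E[F_i]=z/m$, and {\sc Sys}$(m)$ is fair with $f(x)=dz/m$. Each $F_i$ is the floor or the ceiling of $z/m$. The total $\sum_iF_i=\lfloor(dz+r)/m\rfloor$ is the floor or the ceiling of $f(x)$. Since $0\leq x/2-f(x)\leq d/m$, this total is at most $\lceil x/2\rceil\leq x$, and the algorithm is natural.

Theorem~\ref{thm:round} applies with $B=d/m$. By \eqref{eq:mix}, $\Disc(P^TX^{(0)})\leq1$ from the spectral time on. The triangle inequality gives the stated value of $D$.

(b) At a load $x<d/m$, all possible draws together send tokens to at most $mx<d$ neighbors. Some neighbor therefore receives nothing, and fairness forces $f(x)=0$. Place $\lceil d/m\rceil-1$ tokens on one vertex and none elsewhere. No token ever moves, so $D\geq d/m-1$.
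\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trade}]
The upper bound is Theorem~\ref{thm:bits}(a) with $m=2^b$. For the lower bound, combine Theorem~\ref{thm:bits}(b) with Theorem~\ref{thm:lower} for the complete graph on $d+1$ vertices, which has $\gamma\geq1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Let $\pi(K)$ be the probability that a vertex of degree one and load $K$ sends at least one token. In the experiment on $K_{1,3}$, nothing changes until the loaded leaf sends a token. Hence $\lceil s\log K\rceil\,\pi(K)\geq1/2$, and so $\pi(K)\geq1/(4s\log d)$ for $K_0\leq K\leq d$.

On $K_{1,d}$, condition on a configuration at time $t$ with discrepancy at most $A/2$. Every leaf has load in $[A/2,3A/2]$, which is contained in $[K_0,d]$ for large $d$. The number of leaves that send a token is then a sum of independent indicators with mean at least $d/(4s\log d)\geq8A$. By Chebyshev's inequality it is at least $4A$ with probability at least $1/2$. In that case the center has load at least $4A$ at time $t+1$, and the discrepancy is at least $3A$. Therefore
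\[
\Pro[\Disc(X^{(t+1)})>A/2]\ \geq\ \tfrac12\bigl(1-\Pro[\Disc(X^{(t)})>A/2]\bigr),
\]
which implies the claim.
\end{proof}

\noindent\textbf{Sharpness of Theorem~\ref{thm:main}: }
Let the tokens perform independent lazy walks. Take $L=4$, $\tau=\lceil3\log N/\gamma\rceil$, and any $A$ satisfying \eqref{eq:param}. Each load is a sum of independent indicators, so \eqref{eq:mix} and the Chernoff bound give (i) with $D=\Order(\sqrt{A\log N})$.

For (ii), a walk on $\hG$ projects to a walk on $G$, so every entry of $\hP^\tau$ is at most $2/N$. With $g=X^{(0)}-\frac A2\one$, Lemma~\ref{lem:gap} gives
\[
\|\hP^Tg\|_\infty\leq\frac2N\sqrt{2N}\,\|\hP^{T-\tau}g\|_2\leq2Ae^{-3}<\frac A{10}.
\]
The Chernoff bound then gives (ii), because $A\geq2^{30}\log N$.

\appendix
\section{Proof of Lemma~\ref{lem:time}}\label{sec:time}
We control the gradient of the heat kernel by its entropy increments, a method familiar from the study of harmonic functions (see, e.g.,~\cite{BDKY15}).

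Let $h_j=P^j\delta_w$ and $\theta(x)=x\log x$. Put
\[
\eta_j=\sum_u\theta(h_j(u))-\sum_u\theta(h_{j+1}(u)),
\qquad
b_j=\sum_{u,v}P_{u,v}\frac{(h_j(u)-h_j(v))^2}{h_j(u)+h_j(v)},
\]
with $0/0=0$. The inequality $\theta(1+y)+\theta(1-y)\geq y^2$ for $|y|\leq1$ implies, for $x,x'\geq0$,
\[
\frac{\theta(x)+\theta(x')}2-\theta\Bigl(\frac{x+x'}2\Bigr)\geq\frac{(x-x')^2}{4(x+x')}.
\]
Now $h_{j+1}(u)$ is the average of $(h_j(u)+h_j(v))/2$ over the neighbors $v$ of $u$. Convexity of $\theta$ and the last display give $\eta_j\geq b_j/2$. The entropy of a distribution on $V$ is at most $\log N$, so $\sum_j\eta_j\leq\log N$.

Fix $t$, and choose $\phi\in[-1,1]^V$ with $\langle\phi,(I-P)h_t\rangle=\Delta_t:=\|(I-P)h_t\|_1$. Write $\phi_j=P^{t-j}\phi$ for $-1\leq j\leq t$. For each $0\leq j\leq t$, the Cauchy--Schwarz inequality gives
\[
\Delta_t=\frac12\sum_{u,v}P_{u,v}\bigl(\phi_j(u)-\phi_j(v)\bigr)\bigl(h_j(u)-h_j(v)\bigr)\leq\frac12\sqrt{a_jb_j},
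\]
where $a_j=2\sum_uh_j(u)\sum_vP_{u,v}(\phi_j(u)-\phi_j(v))^2$.

Since $P_{u,u}=1/2$, the inner sum in $a_j$ is at most twice the variance of $\phi_j$ under the distribution $P_{u,\cdot}$. With squares taken entrywise,
\[
a_j\leq4\bigl\langle h_j,P(\phi_j^2)-(P\phi_j)^2\bigr\rangle
=4\bigl(\langle h_{j+1},\phi_j^2\rangle-\langle h_j,\phi_{j-1}^2\rangle\bigr).
\]
The right side telescopes, so $\sum_{j=0}^ta_j\leq4$. There are at least $(t+1)/2$ integers in $[t/2,t]$. Averaging over them and using Cauchy--Schwarz again,
\[
\Delta_t\leq\frac1{t+1}\Bigl(8\sum_{t/2\leq j\leq t}\eta_j\Bigr)^{1/2}.
\]
As $\sum_{t=j}^{2j}1/(t+1)\leq1$, it follows that
\[
\sum_{t<N^6}\Delta_t\leq\Bigl(\sum_{t<N^6}\frac1{t+1}\Bigr)^{1/2}\Bigl(8\sum_j\eta_j\sum_{t=j}^{2j}\frac1{t+1}\Bigr)^{1/2}\leq\sqrt{8(1+6\log N)\log N}.
\]

For the remaining terms we need a crude bound on $\gamma$. A unit vector orthogonal to $\one$ has two entries that differ by at least $N^{-1/2}$, and they are joined by a path with fewer than $N$ edges. Hence $\gamma\geq1/(2dN^2)\geq N^{-4}$. Since $\Delta_t\leq\sqrt N(1-\gamma)^t$,
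\[
\sum_{t\geq N^6}\Delta_t\leq N^{9/2}e^{-N^2}\leq1 .
\]
The two bounds add up to at most $10\log N$ for $N\geq2$. \qed

\section{Probabilistic inequalities}\label{sec:ineq}
\begin{theorem}[Azuma--Hoeffding inequality]
If a martingale satisfies $|M_k-M_{k-1}|\leq c_k$ for constants $c_1,\ldots,c_n$, then for every $\lambda>0$,
\[
\Pro[|M_n-M_0|\geq\lambda]\leq2\exp\Bigl(-\frac{\lambda^2}{2\sum_kc_k^2}\Bigr).
\]
\end{theorem}

\begin{theorem}[Paley--Zygmund inequality]
If $Y\geq0$ and $0<\E[Y^2]<\infty$, then for $0\leq\lambda\leq1$,
\[
\Pro\bigl[Y\geq\lambda\E[Y]\bigr]\geq(1-\lambda)^2\frac{\E[Y]^2}{\E[Y^2]} .
\]
\end{theorem}

\end{document}
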